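# Approximate planning in quasi-polynomial time at every observation delay, for stage-invariant observable POMDPs with a fixed number of states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision process whose observations arrive $k$ stages late is usually solved by adding the last $k$ actions to its state, at a cost exponential in $k$. We show that this cost can be avoided for finite-horizon partially observable Markov decision processes (POMDPs) that are stage-invariant, have a fixed number of states, and satisfy a standard observability condition. For fixed accuracy and observability, a strategy with nearly optimal average reward can be computed in quasi-polynomial time at every delay. The exponent $k$ is replaced by a power of $\log(n/k)$, where $n$ is the horizon, so the time is polynomial when the delay is a constant fraction of the horizon. The transition matrices are arbitrary. The proof shows that an optimal strategy can be slowed down enough to absorb a slightly longer delay, with little loss. If the tables may change from stage to stage, approximation to a fixed accuracy is NP-hard, even with a fixed number of states and exact delayed observations.

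*Keywords:* Partially observable Markov decision process; Delayed observation; State augmentation; Influence diagram; Dynamic programming

## 1. Introduction

Many decisions must be made before the results of earlier decisions are known. Hansen [1] identifies such problems as the most promising application of generalized variable elimination, his algorithm for influence diagrams that performs dynamic programming over both histories and belief states. He also points out that good algorithms for them are lacking. When observations arrive $k$ stages late, his approach keeps a belief about the state $k$ stages ago, together with the $k$ actions taken since. This removes the dependence on the full history, but leaves $|A|^k$ action sequences, where $A$ is the action set.

The same exponential factor appears in the classic treatments of exact [2,4] and noisy [3] delayed observations. Walsh et al. [5] prove a hardness result for the general problem and give an efficient method for nearly deterministic dynamics. Derman et al. [6] show that policy iteration on the augmented process can take exponentially many iterations. Chen et al. [7] show that learning under delay is statistically efficient, and Lee et al. [8] compress the augmented process by homomorphisms. Even for a fixed number of states, we know of no earlier algorithm that is subexponential in $k$ and is guaranteed to be nearly optimal, at the given delay, for arbitrary dynamics.

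In this paper, we give such an algorithm. Consider a stage-invariant POMDP with $S$ states, observation set $Y$, and horizon $n$, whose observations are $\alpha$-observable in the sense of [9,10]. Exact observations are the case $\alpha=1$. For every delay $1\le k\le n$, we compute a strategy whose average reward is within $\varepsilon$ of optimal in time

$$
(n/\varepsilon)^{c}\,(2|A||Y|)^{\kappa},\qquad \kappa=\frac{\log_2^{\,c}\big(4n/(k\varepsilon)\big)}{\alpha^2\varepsilon^2},
$$

where $c$ depends only on $S$. The bound decreases as the delay grows. The process may be periodic, contain absorbing traps, and evolve on several time scales at once.

The natural way to compress the pending actions is to group them into blocks and keep only the transition matrix of each block. However, a strategy that acts in blocks uses each observation slightly late, so it competes only with strategies that have a longer delay. The difficulty is to bound the cost of this extra delay. If the tables may vary with the stage, the difficulty cannot be overcome, and we prove that approximation to a fixed accuracy is NP-hard.

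Our main structural result is that a stage-invariant process can be slowed down. Any long action sequence contains a part that can be repeated without greatly increasing the probability of any outcome, and occasional repetitions buy time for observations to arrive. The repetitions also perturb the process, and a direct bound on the accumulated loss grows polynomially with $n/k$. We show that the loss of an *optimal* strategy grows only polylogarithmically. The reason is that an optimal strategy could always pause and then imitate its own behavior in another situation. This option keeps its value, on average, close to one of a small number of levels, which limits how much the value can fluctuate.

Section 2 gives background. Section 3 defines the block model and the operations on action sequences. Section 4 proves that optimal strategies can be slowed down, and Section 5 derives the algorithm and its limits. Section 6 discusses related techniques and open questions. Two proofs are deferred to appendices.

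## 2. Background

### 2.1. POMDPs with delayed observations

Distributions are written as row vectors.

**Definition 1.** A *stage-invariant POMDP* has $S$ states, finite sets $A$ and $Y$ of actions and observations, and an initial distribution $b_0$. For each action $a$ it has a transition matrix $P_a$, an observation matrix $O_a$, and rewards $r(x,a)\in[0,1]$. At stage $t=0,\dots,n-1$, action $a_t$ earns the unobserved reward $r(x_t,a_t)$. Then $x_{t+1}$ is drawn from $P_{a_t}(x_t,\cdot)$ and $y_{t+1}$ from $O_{a_t}(x_{t+1},\cdot)$.

A *strategy with delay $k$* chooses $a_t$ from its earlier actions and $y_1,\dots,y_{t-k}$, possibly at random. Its *value* is the expectation of $\frac1n\sum_t r(x_t,a_t)$. We let $v_k$ denote the optimal value.

Clearly $v_k$ is nonincreasing in $k$. The same model describes a delay in the execution of actions [4], provided the planner chooses the first $k$ actions.

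**Definition 2** ([9,10]). For $0<\alpha\le1$, the POMDP is *$\alpha$-observable* if $\|pO_a-qO_a\|_1\ge\alpha\|p-q\|_1$ for every action $a$ and all state distributions $p,q$.

For example, a sensor is $\alpha$-observable if it reports the state with probability $\alpha$ and otherwise reports a uniformly random state.

### 2.2. State augmentation

The belief $b$ about the state $k$ stages ago and the sequence of $k$ pending actions form a sufficient statistic [3]. Write the sequence as $aw$, where $a$ is the oldest action, and let $b^{a,y}$ be the Bayes update of $b$. The optimal value with $t$ rewards remaining satisfies

$$
\mathcal V_t(b,aw)=\frac{r(b,a)}{n}+\max_{a'}\sum_y \Pr(y\mid b,a)\,\mathcal V_{t-1}(b^{a,y},wa'). \tag{1}
$$

This is a recurrence over both histories and beliefs, as in [1]. For short delays we solve it by the usual grid method [11].

**Lemma 1.** *For fixed $S$, a strategy with delay $k$ and value at least $v_k-\varepsilon$, and an estimate of $v_k$ within $\varepsilon$, can be computed in $(2n/\varepsilon)^{O(1)}|A|^{k+1}|Y|$ arithmetic operations.*

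**Proof.** Round the initial belief and every updated belief to a grid, with total variation error at most $\delta=\varepsilon/(2n+2)$, and solve the rounded form of Equation (1). As a function of $b$, the true value of any fixed controller is linear with coefficients in $[0,1]$. The optimal value is a maximum of such functions. Each rounding therefore changes either value by at most $\delta$. By induction, both $v_k$ and the true value of the computed controller are within $(n+1)\delta$ of the computed value. □

## 3. Block model and operations on action sequences

From now on $S$ is fixed, and $O(1)$ denotes a constant that depends only on $S$. Let $\lambda\ge2$ be an integer, to be chosen in Section 5, and put

$$
\xi=2^{-\lambda},\qquad W=(\lambda+1)^{S^2},\qquad L=\lceil 4\alpha^{-2}\ln(2S/\xi)\rceil .
$$

Let the block length $m$ be a positive multiple of $2WL$, and let $T=\lceil n/m\rceil$. We write $\tilde O(x)$ for a quantity bounded by $\lambda^{O(1)}x$. A quantity is *negligible* if it is bounded by $(\lambda T)^{O(1)}\xi$.

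### 3.1. Block model

For $v\in A^L$ and $y\in Y^L$, let $\beta(v,y)$ be the belief reached from the uniform prior after actions $v$ and observations $y$. The next lemma is a special case, with a different bound on $L$, of the belief contraction theorem of Golowich et al. [10]. Appendix A gives a short proof.

**Lemma 2.** *Play $v\in A^L$ from any state. The joint law of the observations $y$ and the final state changes by at most $\xi$ in total variation if the final state is replaced by a fresh draw from $\beta(v,y)$.*

**Definition 3.** The *block model* is an MDP with $T$ stages whose states are beliefs and whose actions are *blocks* $e\in A^m$. It starts at $z_0=b_0$. To play $e$ from $z$, draw a hidden state from $z$ and run the POMDP for $m$ stages. The next state is $\beta(v,y)$, where $v$ and $y$ are the last $L$ actions and observations. The reward $\rho(z,e)\in[0,1/T]$ is the expected sum of the $m$ rewards, divided by $Tm$.

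With *delay $J$*, block $e_i$ is chosen knowing $z_0$ and $z_1,\dots,z_{i-J}$. We let $B_J$ denote the optimal expected total reward.

All states lie in the finite set $\mathcal Z$ that consists of $b_0$ and the beliefs $\beta(v,y)$, but we also allow the model to be started from any other belief.

A *word* $w$ is a sequence of blocks, and $|w|$ is the number of blocks. Let $K_w(z,\cdot)$ be the law of the state reached by playing $w$ from $z$. For a block $e$, both $K_e(z,\cdot)$ and $\rho(z,e)$ are linear in $z$. Hence the mean of the next state is $z\bar P_e$, for a stochastic $S\times S$ matrix $\bar P_e$. Let $\bar P_w$ be the product of these matrices along $w$. For nonempty $w'$, linearity gives

$$
K_{ww'}(z,\cdot)=K_{w'}(z\bar P_w,\cdot). \tag{2}
$$

**Lemma 3.** *(a) If $k\ge(J+1)m$, then $v_k\le B_J+T\xi+1/T$.*

*(b) If $k\le Jm$, every block strategy with delay $J$ can be executed in the POMDP with delay $k$, and its values in the two models differ by at most $T\xi+1/T$.*

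**Proof.** Extending the horizon from $n$ to $Tm$ changes an average reward by at most $1/T$. Now modify the POMDP by redrawing the hidden state from $\beta(v,y)$ at the end of each block. For a strategy that fixes each block before the block starts, Lemma 2 couples the two processes so that they agree except with probability $T\xi$.

The modified process is the block model with additional observations. Given the states and blocks, the observations in block $i$ depend only on $(z_i,e_i,z_{i+1})$, so a block strategy can simulate them.

In case (a), all actions in block $i$ are determined by observations up to stage $(i-J)m$. Thus any strategy with delay $k$ yields a block strategy with delay $J$. In case (b), those observations have arrived by stage $im$. □

### 3.2. Repetition

For distributions $\mu,\nu$ on a finite set, write $\mu\preceq_\Lambda\nu$ if $\sum_x(\mu(x)-\Lambda\nu(x))_+$ is negligible. We only use factors $\Lambda=\tilde O(1)$. The relation is preserved by taking mixtures and by applying the same random map to both sides. When two such relations are composed, their factors multiply.

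The *type* of a number $p\in[0,1]$ is $\min\{\lambda,\lfloor\log_2(1/p)\rfloor\}$. Numbers $p,p'$ of the same type satisfy $p'\le2p+\xi$. The type of a vector or matrix lists the types of its entries. There are at most $W$ types of $S\times S$ matrices.

**Lemma 4.** *Let $Q_1,\dots,Q_W$ be stochastic $S\times S$ matrices, and put $R_i=Q_1\cdots Q_i$, with $R_0=I$. Let $i'$ be the first index for which $R_{i'}$ has the type of an earlier $R_i$. Put $R=R_{i'}$ and $Q=Q_{i+1}\cdots Q_{i'}$. For every distribution $z$ and every positive integer $j=\tilde O(1)$,*

$$
zRQ^j\preceq_{(2j)^S} zR .
$$

**Proof.** The index $i'$ exists by the pigeonhole principle. Entrywise, $R\le2R_i+\xi$. Since $R_iQ=R$, it follows that $zRQ\le2zR+\epsilon$ for a nonnegative vector $\epsilon$ of mass $S\xi$. By induction, $zRQ^g\le2^gzR$ up to an error of mass at most $2^gS\xi$.

Next, consider a walk of $j$ steps from $x$ to $x'$ under $Q$, and erase its loops. We obtain distinct states $x=x_0,\dots,x_g=x'$, with $g<S$, and times $t_1<\dots<t_g$ such that step $t_l$ of the walk goes from $x_{l-1}$ to $x_l$. For given states and times, this event has probability at most $\prod_l Q(x_{l-1},x_l)$. A union bound gives

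$$
Q^j\le\sum_{g<S}\binom jg Q^g
$$

entrywise. The result follows because $\sum_{g<S}(2j)^g\le(2j)^S$. □

The factor is polynomial in $j$, however many times the walk changes state. Put $\Lambda_0=(12W)^S$.

**Lemma 5.** *Every word $w$ with $1\le|w|\le T$ has a* stretch *$w^+$ such that $4|w|\le|w^+|\le(3W+1)|w|$ and $K_{w^+}(z,\cdot)\preceq_{\Lambda_0}K_w(z,\cdot)$ for all $z$.*

**Proof.** Regard $w$ as a sequence of $m|w|$ actions, and cut its first half into $W$ equal pieces. Apply Lemma 4 to the transition matrices of these pieces. This gives $w=w_1uw_2$, where $u$ consists of $g$ pieces, $1\le g\le W$, and $w_2$ has at least $L$ actions. Let $w^+=w_1u^{1+6W}w_2$, which has $(1+3g)|w|$ blocks.

In the POMDP, the law of the hidden state just before $w_2$ under $w^+$ is dominated, with factor $\Lambda_0$, by its law under $w$. The same then holds for the final belief $\beta(v,y)$. Passing to the block model changes each law by at most $|w^+|\xi$, by Lemma 2. □

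### 3.3. Random stretching

A stretch can change probabilities by a large factor. Stretching rarely and at random has a much smaller effect. The following lemma is a form of the composition argument of Dwork et al. [12].

**Lemma 6.** *Let $\mu$ be the law of a Markov path with a fixed start and kernels $p_1,\dots,p_q$, where $q\le T$. Suppose $p_i^+(z,\cdot)\preceq_{\Lambda_0}p_i(z,\cdot)$ for all $i,z$. Let $\mu'$ be the law of the path with kernels $(1-\theta)p_i+\theta p_i^+$. If $\eta=16\lambda\theta\Lambda_0\sqrt q$ is at most $1$, then $\sum(|\mu'-\mu|-\eta\mu)_+$ is negligible. In particular, $\mu'\preceq_2\mu$, and for any function $f$ of the path with $|f|\le2$,*

$$
|\mathbb E_{\mu'}f-\mathbb E_\mu f|\le\eta\,\mathbb E_\mu|f|+\text{negligible}. \tag{3}
$$

**Proof.** Replace $p_i^+$ by $\min(p_i^+,\Lambda_0p_i)$ and distribute the missing mass according to $p_i$. This changes $\mu'$ negligibly and ensures $p_i^+\le2\Lambda_0p_i$.

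Now $g=\mu'/\mu$ is a product of $q$ factors $g_i$. Under $\mu$, each has conditional mean $1$ and satisfies $|g_i-1|\le a$, where $a=2\theta\Lambda_0$. Put $p=1/(2a\sqrt q)=4\lambda/\eta\ge8$. By Taylor's theorem, the conditional mean of $g_i^{\pm p}$ is at most

$$
1+\tfrac12p(p+1)a^2(1-a)^{-p-2}\le1+4p^2a^2=1+1/q .
$$

Thus $\mathbb E_\mu g^{\pm p}\le 3$. Finally,

$$
(|g-1|-\eta)_+\le(g^p+g^{-p})(1+\eta)^{1-p}\le(g^p+g^{-p})\exp(-\lambda),
$$

and the expectation of the right-hand side is at most $6\xi$. □

## 4. Slowing down an optimal strategy

In this section, we prove that three additional blocks of delay cost little.

**Theorem 1.** *There is a constant $c_1\ge2$, depending only on $S$, such that if $\lambda^{c_1}\le J\le T$ and $(\lambda T)^{c_1}\le2^\lambda$, then*

$$
B_{J+3}\ge B_J-\lambda^{c_1}/\sqrt J .
$$

None of the implicit constants below depends on $c_1$, which is chosen last. We may therefore assume that $J$ exceeds any $\tilde O(1)$ quantity that occurs, and that every negligible quantity that occurs is at most $T^{-2}$.

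### 4.1. Situations and windows

Consider the block model with delay $J$. A *situation* is a pair $s=(z,w)$ of a state and a word of $J$ pending blocks, to be played from that state. Let $V_t(s)$ be the optimal expected reward of $t$ blocks, beginning with the first block of $w$. Thus $V_t=0$ for $t\le0$, and otherwise

$$
V_t(z,ew)=\rho(z,e)+\max_{e'}\sum_{z'}K_e(z,z')\,V_{t-1}(z',we').
$$

The value of a *fresh start* from belief $z$ is $U_t(z)=\max_wV_t(z,w)$, so that $B_J=U_T(b_0)$. Both $V_t$ and $U_t$ are nondecreasing in $t$, and grow by at most $1/T$ per block.

Fix an optimal deterministic policy $\pi$ for this recurrence. Group the blocks into $N=\lceil T/J\rceil$ *windows* of $J$ blocks, giving zero reward to blocks past the horizon. A window earns at most $\omega=J/T$, and $N\omega\le2$. Put $F_i=V_{T-iJ}$.

Suppose window $i$ starts in situation $s=(z,w)$. Playing $w$ produces a path $z=z_0,z_1,\dots,z_J$. Meanwhile $\pi$ chooses a new word $w'$, whose $(p+1)$-th block is a function of $z_0,\dots,z_p$. The path therefore determines the next situation $s'=(z_J,w')$. Let $\mathbb E_s$ denote expectation over this path. We have

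$$
0\le F_i(s)-\mathbb E_sF_{i+1}(s')\le\omega . \tag{4}
$$

The *fluctuation* of the value in this window is

$$
\Delta_i(s)=\mathbb E_s\big|F_{i+1}(s')-F_i(s)\big| .
$$

By Equation (3), the cost of random stretching is governed by the sum of the fluctuations. For a general bounded martingale this sum can have order $\sqrt N$. We will show that here it is $\tilde O(1)$.

### 4.2. Levels

Put $G=256\Lambda_0^2\lambda^5$ and $j=16GW$. Let $h$ be the largest power of two that is at most $J/(2G)$. We may assume $h\ge2W$. Put $d=\lfloor(h-1)/W\rfloor\ge h/(4W)$.

Given $s=(z,w)$ with $z\in\mathcal Z$, cut the first $Wd$ blocks of $w$ into $W$ pieces of length $d$, and apply Lemma 4 to their matrices $\bar P$. This selects a prefix $w^\circ$ of $w$, with matrix $R$, and a suffix $u$ of $w^\circ$, with matrix $Q$. They satisfy

$$
|w^\circ|<h,\qquad J\le|u^j|\le8WJ .
$$

Because Lemma 4 uses the first repeated type, the end of $w^\circ$ can be recognized without seeing the rest of $w$. We call $u^j$ the *pause*, and define

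$$
\nu(s)=z\bar P_{w^\circ},\qquad \nu^+(s)=\nu(s)\bar P_u^{\,j}.
$$

Let $\tau(s)$ be the type of $\nu(s)$. There are at most $W$ such types. With $\Lambda_1=2(2j)^S=\tilde O(1)$, Lemma 4 gives

$$
\nu^+(\hat s)\preceq_{\Lambda_1}\nu(s)\qquad\text{whenever }\tau(\hat s)=\tau(s). \tag{5}
$$

**Definition 4.** For each type $\tau$ that occurs, its *level* in window $i$ is

$$
H_i(\tau)=\min\{U_{T-iJ}(\nu^+(s)):\tau(s)=\tau\}.
$$

Levels lie in $[0,1]$, and $|H_{i+1}(\tau)-H_i(\tau)|\le\omega$. The next two lemmas compare levels with optimal values, one in each direction.

**Lemma 7 (Pausing).** *For $0\le i<N$ and every situation $s$,*

$$
\mathbb E_sH_{i+1}(\tau(s'))\le F_i(s)+\tilde O(\omega).
$$

**Proof.** From $s$, follow $\pi$ until it has chosen the prefix $(w')^\circ$ of the new word, and then play the corresponding pause. The pause has at least $J$ blocks, so when it ends $z_0,\dots,z_J$ are known. These states determine the situation $s'$ that $\pi$ would have reached. They also determine all blocks played so far, and given them the mean of the current state is $\nu^+(s')$.

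Ignore the states between $z_J$ and the end of the pause. By linearity, what remains is a fresh start from $\nu^+(s')$. Play it optimally. The prefix and the pause use at most $9WJ$ blocks, so this strategy earns at least $\mathbb E_sU_{T-(i+1)J}(\nu^+(s'))-9W\omega$. It cannot earn more than $F_i(s)$. □

**Lemma 8 (Imitation).** *For $0\le i<N$ and every situation $s$,*

$$
H_i(\tau(s))\ge F_i(s)-2\Lambda_1\Delta_i(s)-\tilde O(\omega).
$$

**Proof.** Let $s=(z,w)$, and let $\nu=\nu^+(\hat s)$ for any $\hat s$ of the same type. We describe a strategy for a fresh start from $\nu$. It constructs a fictitious path for $s$ and gives this path to $\pi$.

*The word played.* Cut $w$ into *segments* as follows.

- The first segment, the *head*, has length $h$.
- Next come zones $g=1,\dots,\log_2h$. Zone $g$ has $G$ segments of length $h/2^g$.
- Each remaining block is a segment of length one.

This is possible because $(G+1)h\le J$. Form a word $\tilde w$ by deleting $w^\circ$ from the head, and replacing each segment in a zone by its stretch, independently with probability $\lambda/G$. Then $|\tilde w|\le(3W+1)J$. Except with probability $\lambda\exp(-\lambda)$, which is negligible, every zone contains a stretched segment. The strategy first plays $\tilde w$.

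*The fictitious path.* Start the path at $z$. At the end of each segment of $w$, put the real state reached at the end of the corresponding part of $\tilde w$. Fill in the interior of each segment by sampling from the law of a true run of $w$ from $z$, conditioned on the two endpoints. If these endpoints are impossible, fill it in arbitrarily.

The head is longer than $w^\circ$. By Equations (2) and (5), the law of the state at the end of the head is therefore dominated, with factor $\Lambda_1$, by its law in a true run. To the later endpoints we apply Lemmas 5 and 6, with $\theta=\lambda/G$ and $q=G\log_2h\le G\lambda$. The choice of $G$ gives $\eta\le1$, so these endpoints contribute a factor of $2$. Filling in the interiors preserves domination. Thus the law of the fictitious path is dominated, with factor $2\Lambda_1$, by the law of the true path.

*Timing.* After $\tilde w$, the strategy plays the word $w'$ that $\pi$ chooses on the fictitious path. We check that it can do so with delay $J$. The $(p+1)$-th block of $w'$ needs the path up to position $p$. For $p\ge1$, let the segment containing this position end at position $p'\ge p$. The number of blocks played since the real state at the end of that segment is

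$$
(J-p')+x+p,
$$

where $x$ is the length added by stretches after the segment. This number must be at least $J$, so we need $x\ge p'-p$.

For a segment of length one, $p'=p$. A segment of length $l>1$ is followed by a zone of segments of length $l/2$. One of these is stretched, so $x\ge3l/2>p'-p$.

*The value.* The last state of the fictitious path is the real state at the end of $\tilde w$. The strategy is therefore really in the situation $s'$ determined by that path, and continues optimally. From there it earns

$$
V_{T-iJ-|\tilde w|}(s')\ge F_{i+1}(s')-3W\omega .
$$

By domination, the expectation of $|F_{i+1}(s')-F_i(s)|$ under the fictitious law is at most $2\Lambda_1\Delta_i(s)$ plus a negligible term. Hence $U_{T-iJ}(\nu)\ge F_i(s)-2\Lambda_1\Delta_i(s)-\tilde O(\omega)$. Minimizing over $\hat s$ gives the result. □

Let $D_i(s)=|F_i(s)-H_i(\tau(s))|$ be the distance of the value from its level. For $i+1<N$, consider $f=H_{i+1}(\tau(s'))-F_{i+1}(s')$. Lemma 7 and Equation (4) give $\mathbb E_sf\le\tilde O(\omega)$. Lemma 8 bounds the negative part by $f_-\le2\Lambda_1\Delta_{i+1}(s')+\tilde O(\omega)$. Since $|f|=f+2f_-$, we obtain

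$$
\mathbb E_sD_{i+1}(s')\le4\Lambda_1\,\mathbb E_s\Delta_{i+1}(s')+\tilde O(\omega). \tag{6}
$$

So, on average, the value is no farther from a level than $\tilde O(1)$ times the size of its next step.

### 4.3. Total fluctuation

The *slowed process* follows $\pi$ from an optimal initial situation $s_0$, with each kernel $K_e$ replaced by $(1-\theta)K_e+\theta K_{e^+}$, where $\theta=\lambda/J$. Let $s_i$ be its situation at the start of window $i$, and let $\mathbb E'$ denote expectation under its law. Conditionally on $s_i$, Equation (3) applies to window $i$ with

$$
\eta=16\lambda^2\Lambda_0/\sqrt J .
$$

Put $\Gamma=W\lambda$. We may assume $\eta\le1/(200\Gamma\Lambda_1)$. We abbreviate $\Delta_i(s_i)$ and $D_i(s_i)$ to $\Delta_i$ and $D_i$, and all sums are over $0\le i<N$.

**Lemma 9.** $\mathbb E'\sum_i\Delta_i=\tilde O(1)$.

**Proof.** Put $I_i=F_{i+1}(s_{i+1})-F_i(s_i)$ and $\Theta=\mathbb E'\sum_i|I_i|$. By Equation (3), slowing changes the conditional expectation of a $[0,1]$-valued function of a window by a factor between $1/2$ and $3/2$, up to a negligible term. Hence

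$$
\mathbb E'\sum_i\Delta_i\le2\Theta+1 . \tag{7}
$$

Applying the same observation to both sides of Equation (6), and using $D_0\le1$ and $N\omega\le2$, gives

$$
\mathbb E'\sum_iD_i\le12\Lambda_1\,\mathbb E'\sum_i\Delta_i+\tilde O(1)\le24\Lambda_1\Theta+\tilde O(1). \tag{8}
$$

We now use a convex potential whose curvature is concentrated near the levels. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(x)=1/(|x|+\omega)$. On $[-1,1]$ we have $|\psi'|\le\ln(1+1/\omega)\le\lambda$. Put

$$
\phi_i(v)=\sum_\tau\psi\big(v-H_i(\tau)\big).
$$

On $[0,1]$, this function satisfies $0\le\phi_i\le\Gamma$, $|\phi_i'|\le\Gamma$, and $|\phi_{i+1}-\phi_i|\le\Gamma\omega$. The term for $\tau(s_i)$ shows that $\phi_i''\ge1/(D_i+\omega+|I_i|)$ between $F_i(s_i)$ and $F_{i+1}(s_{i+1})$. By Taylor's theorem,

$$
\phi_{i+1}(F_{i+1}(s_{i+1}))-\phi_i(F_i(s_i))\ \ge\ -\Gamma\omega+\phi_i'(F_i(s_i))\,I_i+\frac{I_i^2}{2(D_i+\omega+|I_i|)} .
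$$

Equations (3) and (4) give $|\mathbb E'[I_i\mid s_i]|\le2\omega+\eta\Delta_i$. Take expectations and sum over $i$. The left-hand side telescopes to at most $\Gamma$. Using Equation (7), we get

$$
\mathbb E'\sum_i\frac{I_i^2}{D_i+\omega+|I_i|}\le2\Gamma\big(1+3N\omega+\eta(2\Theta+1)\big)\le2\Gamma(8+2\eta\Theta). \tag{9}
$$

By the Cauchy–Schwarz inequality and Equations (8) and (9),

$$
\Theta^2\le2\Gamma(8+2\eta\Theta)\,\big(25\Lambda_1\Theta+\tilde O(1)\big).
$$

The coefficient of $\Theta^2$ on the right is $100\Gamma\eta\Lambda_1\le1/2$. Thus $\Theta^2=\tilde O(\Theta+1)$, so $\Theta=\tilde O(1)$. Equation (7) completes the proof. □

### 4.4. Proof of Theorem 1

Credit the slowed process with reward $\rho(z,e)$ for each of its $T$ blocks, and let $\mathcal R_i\in[0,\omega]$ be the reward of window $i$. Without slowing, $\mathcal R_i+I_i$ has conditional mean zero. By Equation (3), its conditional mean in the slowed process is at least $-\eta(\omega+\Delta_i)-T^{-2}$. Summing and applying Lemma 9,

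$$
\mathbb E'\sum_i\mathcal R_i\ge B_J-\tilde O(J^{-1/2}).
$$

It remains to execute the slowed process with delay $J+3$. Whenever $\pi$ chooses a block $e$, play $e^+$ with probability $\theta$ and play $e$ otherwise. Report to $\pi$ only the state at the end of what was played.

A stretch adds at least three blocks. Every state therefore arrives in time, provided each run of $J$ consecutive choices contains a stretch. This fails with probability at most $T\exp(-\lambda)$, which is negligible.

An unstretched block earns its credited reward unless it is pushed past the horizon. In expectation, $\theta T$ blocks are stretched and at most $3W\theta T$ are pushed past the horizon. The additional loss is at most $(3W+1)\theta=\tilde O(1/J)$. □

## 5. Planning at every delay

### 5.1. Main results

For $1\le k\le n$, $0<\varepsilon<1$, and a constant $c$, write

$$
\ell=\log_2\frac{4n}{k\varepsilon},\qquad \kappa=\frac{\ell^{\,c}}{\alpha^2\varepsilon^2}.
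$$

For every $S$ there is a constant $c$ for which the following two theorems hold.

**Theorem 2.** *In a stage-invariant, $\alpha$-observable POMDP with $S$ states, if $k\ge\kappa$ and $k\le k'\le(1+\varepsilon^2/\ell^{\,c})k$, then $v_k-\varepsilon\le v_{k'}\le v_k$.*

**Theorem 3.** *There is a deterministic algorithm that takes a stage-invariant, $\alpha$-observable POMDP with $S$ states, together with $\alpha$, $n$, $\varepsilon$, and any delay $1\le k\le n$. It returns a strategy with delay $k$ and value at least $v_k-\varepsilon$, and an estimate of $v_k$ within $\varepsilon$. It uses at most $(n/\varepsilon)^c(2|A||Y|)^{\kappa}$ arithmetic operations.*

For fixed $S$, $\alpha$, and $\varepsilon$, this bound is quasi-polynomial in $n$, $|A|$, and $|Y|$. It is polynomial if $n/k$ is also bounded.

**Proof of Theorem 2.** Put

$$
\lambda=\lceil C\ell\rceil,\qquad J_0=\lceil(8\lambda^{c_1}/\varepsilon)^2\rceil,\qquad m_0=2WL,
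$$

where $C$ depends only on $S$ and is chosen below. For large enough $c$, we have $m_0(J_0+1)\le\kappa\le k$. Define

$$
m=m_0\Big\lfloor\frac{k}{m_0(J_0+1)}\Big\rfloor,\qquad J=\lfloor k/m\rfloor-1 .
$$

Then $J_0\le J\le2J_0$ and $(J+1)m\le k<(J+2)m$. Also $J\le T\le8J_0n/k$, so $\log_2(\lambda T)=O(\ell+\log\lambda)$. For large enough $C$, the hypotheses of Theorem 1 hold, and $T\xi\le1/T\le1/J$. Lemma 3(a) and Theorem 1 give

$$
v_k\le B_J+2/J\le B_{J+3}+\varepsilon/8+2/J . \tag{10}
$$

Since $m>k/(2J_0+2)$, for large enough $c$ we have $k'\le k+m<(J+3)m$. By Lemma 3(b), $v_{k'}\ge B_{J+3}-2/J$. The result follows because $4/J\le\varepsilon/16$. □

**Proof of Theorem 3.** Use the parameters just defined. If $k<m_0(J_0+1)$, apply Lemma 1. Otherwise Equation (10) holds, and it is enough to solve the block model with delay $J+3$ to accuracy $\varepsilon/4$. We first reduce its $|A|^m$ blocks to a small menu by rounding, as is done for potentials in [13].

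*Build the menu.* Put $\delta=\varepsilon/(12T)$. The *signature* of an action sequence consists of its transition matrix and its vector of expected total rewards divided by $m$. Starting with the empty sequence, repeat the following $m-L$ times: append every action to every retained sequence, and retain one sequence in each cell of a grid of side $\delta/(3mS)$ on the signatures. At the end, prune once more with a grid of side $\delta/(3S)$. The menu consists of the surviving sequences, each followed by every suffix in $A^L$.

Appending an action does not increase the $\ell_1$ distance between corresponding rows of two transition matrices. It increases the difference between the reward entries by at most $1/m$ times that distance. Hence every sequence of length $m-L$ has a survivor within $\delta$, both in each row and in each reward entry. It follows that every block $e$ has a menu block $\hat e$ such that, for all $z$, the next-state laws differ by at most $\delta$ in total variation and $|\rho(z,e)-\rho(z,\hat e)|\le2\delta/T$. Simulating an optimal strategy with menu blocks loses at most $T\delta+2\delta\le\varepsilon/4$.

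*Solve the restricted model.* Solve the recurrence of Section 4.1 exactly, with delay $J+3$ and menu blocks only. By Lemma 3(b), the resulting strategy can be executed with delay $k$. By Equation (10), its value is at least $v_k-\varepsilon/8-\varepsilon/4-4/J\ge v_k-\varepsilon/2$. The computed value differs from this true value by at most $2/J$.

*Count the operations.* Building the menu takes $(2n/\varepsilon)^{O(1)}|A|$ operations before the suffixes are added. The menu has size $M\le(3S/\delta+1)^{S^2+S}|A|^L$, and $|\mathcal Z|\le(|A||Y|)^L+1$. Both are $(2|A||Y|)^{O(L)}$. The recurrence has $T|\mathcal Z|M^{J+3}$ entries, so solving it takes $(2|A||Y|)^{O(LJ)}$ operations. Finally, $LJ=\ell^{O(1)}/(\alpha^2\varepsilon^2)$. □

### 5.2. Limits

Some logarithmic factor in Theorem 2 is unavoidable.

**Example.** Take six exactly observed states: *start*, two *bit* states, *void*, and the absorbing states *win* and *lose*. Only *win* earns a reward, equal to $1$. From *start*, a fair bit is drawn. In a bit state, the agent either names the bit, and wins if it is correct and loses otherwise, or waits, which leads to *void* with probability $p$. In *void*, waiting does nothing and naming a bit returns to *start*.

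Let $n/k>20$, and choose $p$ so that $(1-p)^k=20k/n$. Repeatedly waiting $k$ stages and then naming the bit wins after at most $3n/20$ stages in expectation, so $v_k\ge0.85$.

With delay $k'\ge k$, an informed answer requires a wait of $k'$ stages. There are at most $n/k$ such waits, and each is made without seeing its outcome. Therefore $v_{k'}\le\frac12+(n/k)(1-p)^{k'}$. This is at most $0.55$ once

$$
k'\ge k\Big(1+\frac{2\ln20}{\ln(n/(20k))}\Big).
$$

A relative increase of order $1/\log(n/k)$ in the delay can thus cost $0.3$.

Stage invariance is used whenever a sequence is repeated or moved in time. The next theorem, proved in Appendix B, shows that it is needed.

**Theorem 4.** *If the tables may depend on the stage, approximating $v_k$ within $0.07$ is NP-hard, even with exact delayed observations, $n$ in unary, and a fixed number of states and actions.*

Adding the stage to the state makes these instances stage-invariant, with polynomially many states. So neither stage invariance nor the bound on the number of states can be dropped from the quasi-polynomial guarantee, unless NP has quasi-polynomial algorithms.

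## 6. Discussion

### 6.1. Relation to earlier techniques

Recurrence (1) summarizes old history by a belief and stores recent history explicitly. For the processes considered here, Theorem 3 shows that recent history can be summarized too. Polylogarithmically many rounded transition matrices, each with a reward vector and a short suffix of actions, are enough.

Blocking, rounding [11,13], belief contraction [10], and composition of likelihood ratios [12] are established tools. Solan [14] bounds the effect of relative perturbations of transition probabilities on the optimal value, with a factor proportional to the number of states. For the augmented process, that number is exponential in the delay. Bounding sensitivity by the total movement of a value function is an idea from the study of branching programs [15], and the potential in Lemma 9 is a discrete form of a local-time argument. Brody and Verbin [16] found polylogarithmic sensitivity for branching programs of bounded width.

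The new step is Equation (6). Pausing and imitation use optimality to bound the fluctuation of a process with exponentially many situations as if it had only polylogarithmically many states.

### 6.2. Extensions

The result is a complexity bound, and its constants are far too large for direct use. The algorithm can be run with any block length, however. Lemma 3 then gives upper and lower bounds on $v_k$ by comparing the block models with delays $J$ and $J+2$.

Two questions remain open. We do not know whether the running time can be made polynomial at all delays, for fixed $S$, $\alpha$, and $\varepsilon$. We also do not know whether observability can be removed. Without it, a block can carry information that its last few observations do not summarize, and Lemma 2 can fail.

## Appendix A. Proof of Lemma 2

Write $|f|$ for the mass of a nonnegative vector. For a signed vector $f$, put $\Phi(f)=\sqrt{|f_+|\,|f_-|}$. Multiplication by a stochastic matrix does not increase $\Phi$.

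Let $D_y$ be the diagonal matrix with entries $O_a(x,y)$, and let $p,q$ be the normalized parts $f_+,f_-$. Their supports are disjoint, so $pO_a$ and $qO_a$ are at total variation distance at least $\alpha$. The standard bound on the Bhattacharyya coefficient gives

$$
\sum_y\Phi(fD_y)=\Phi(f)\sum_y\sqrt{(pO_a)(y)\,(qO_a)(y)}\le\sqrt{1-\alpha^2}\;\Phi(f).
$$

The inequality is trivial if either part is zero.

Fix $v\in A^L$ and a starting state $x$. For $y\in Y^L$, let $\mu_y(x')$ be the probability of observing $y$ and ending in $x'$. Let $\nu_y$ be the same vector for a uniform start, so that $\mu_y\le S\nu_y$. For $t\in[0,S]$, apply the inequality $L$ times to the point mass at $x$ minus $t$ times the uniform distribution. This gives

$$
\sum_y\Phi(\mu_y-t\nu_y)\le\sqrt S\,(1-\alpha^2)^{L/2}. \tag{A.1}
$$

For $\nu_y\ne0$, put $t_y=|\mu_y|/|\nu_y|$. The positive and negative parts of $\mu_y-t_y\nu_y$ have the same mass $d_y$, and the distance in the lemma is $\sum_yd_y$.

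Suppose $d_y>0$. If $|t-t_y|\le d_y/(2|\nu_y|)$, both parts of $\mu_y-t\nu_y$ have mass at least $d_y/2$. This forces $t\in[0,S]$. Integrating Equation (A.1) over $[0,S]$ therefore gives

$$
\sum_y\frac{d_y^2}{2|\nu_y|}\le S^{3/2}(1-\alpha^2)^{L/2}.
$$

Since $\sum_y|\nu_y|=1$, the Cauchy–Schwarz inequality gives $\sum_yd_y\le2S\exp(-\alpha^2L/4)\le\xi$. □

## Appendix B. Proof of Theorem 4

We reduce from satisfiability of a formula with $q$ variables and $R$ clauses. Time is divided into *rounds* of $k$ stages, where $k$ is fixed below. A *trial* consists of rounds $r=0,\dots,R$. We first define auxiliary payoffs with a small gap, and then use the delay as a clock to amplify it.

*Payoffs.* At stage $2i-1$ of round $r$, for $1\le i\le q$, the agent chooses a bit $c_{r,i}$. A state bit $X$ is flipped with probability $1/(2q+2)$, in the transition of stage $2i-1$ if $c_{r,i}=1$, and of stage $2i$ otherwise. Put

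$$
\mu=\frac q{q+1},\qquad g=\mu^{q-1}-\mu^q\ge\frac1{3q}.
$$

At stage $2i$ of a round $r\ge1$, the agent may bet on $X$. A bet pays $1-\mu^q$ if correct and $-1-\mu^q$ if wrong. The number of noisy transitions not yet observed is $q+c_{r,i}-c_{r-1,i}$. The best expected payoff is therefore $g$ if $(c_{r-1,i},c_{r,i})=(1,0)$, and $0$ otherwise. Add payoffs $-gc_{0,i}/2$ and $gc_{R,i}/2$ when these bits are chosen. With optimal bets, variable $i$ then earns $g/2$ for each change of its bit.

At stage $2q+1$ of a round $r\ge1$, pay $g/2$ if the assignment $(c_{r,i}+r\bmod2)_i$ satisfies clause $r$. One state bit suffices to check this. A trial can earn $(g/2)R(q+1)$ in expectation if the formula is satisfiable. Otherwise every sequence of choices misses a change or a clause, so every strategy earns at least $g/2$ less.

*Flags.* All payoffs lie in $[-2,2]$. In each round, the process selects one of the first $2q+1$ stages uniformly at random, using one state bit and stage-dependent probabilities. If the payoff of that stage is $u$, it raises a *flag* for the round with probability $(2-u)/4$. The selection is not observed during the round, so the expected number of flags is an affine function of the expected payoff.

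Thus there is a computable number $f$ with the following property, conditionally on any history before a trial. If the formula is satisfiable, the expected number of flags in the trial can be made equal to $f$. Otherwise it is at least $f+\gamma$, where $\gamma=g/(8(2q+1))$.

Run $K=\lceil5(R+1)^2/\gamma^2\rceil$ trials, and put $f^*=\lfloor K(f+\gamma/2)\rfloor$. By the Azuma–Hoeffding inequality, with probability at least $0.9$ the total number of flags is at most $f^*$ in the first case, and exceeds $f^*$ in the second.

*The clock.* Add one final round after the $R'=K(R+1)$ rounds of the trials. In every round, at a stage of its choice between $2q+2$ and $k-2$, the agent must report a second state bit $Z$, whose initial value is known. A wrong or missing report marks it permanently as dead, although the rest of the process continues. After a report, $Z$ is redrawn uniformly. This happens at once if the round has no flag, and one stage later if it has one.

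To see the new bit before reporting it, the agent must report at least one stage later in the next round, or two stages later after a flag. Set

$$
k=2q+4+R'+f^* .
$$

Then all reports can be informed exactly when there are at most $f^*$ flags.

For a satisfiable formula, the agent reports as early as it is informed and survives with probability at least $0.9$. For an unsatisfiable formula, it survives with probability at most $0.1+0.5$, because its first uninformed report is wrong with probability $1/2$.

Finally, double the horizon, and give reward $1$ in each added stage if the agent is alive. These are the only rewards. Then $v_k\ge0.45$ in the first case and $v_k\le0.3$ in the second. The state and action each consist of a fixed number of bits, and the horizon and tables have polynomial size. □
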